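# Efficient Estimation of Many Targets in Approximate Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When moment conditions hold only approximately, the best GMM weighting matrix depends on the quantity being estimated. We characterize what one estimate of the parameter vector can achieve for all quantities at once. We work in the linear limiting model, with moment violations in a known compact, convex and centrosymmetric set. Risk is the worst case over errors that are normal up to a fixed, arbitrarily small tolerance. Every estimator is then matched, for all scalar and vector targets simultaneously, by a GMM estimator whose moments are first recentered to minimize a specification statistic. The match is up to a factor that depends on the tolerance and is logarithmic in the number of parameters. It does not depend on the number of moments or on the set. For a single vector target and any norm loss, we give a modulus of continuity that determines the minimax risk, and the smallest diameter of a confidence set under correct specification, up to dimension-free factors. Under exact normality, this modulus still gives the minimax risk up to a logarithmic factor, but the simultaneous lower bound can fail.

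## 1 Introduction

A structural model is usually estimated once and then used to answer many questions. Under correct specification this costs nothing: the efficient generalized method of moments (GMM) estimator is efficient for every smooth function of the parameters (Hansen, 1982; Chamberlain, 1987). This paper asks what replaces that estimator when the model is only an approximation.

We use the framework of Armstrong and Kolesár (2021, AK hereafter), in which the population moments at the true parameter satisfy
$$g(\theta_0)=c/\sqrt n,\qquad c\in\mathcal C,$$
for a known set $\mathcal C$. For one scalar target $h(\theta_0)$, AK show that a confidence interval built around a GMM estimator is nearly optimal, provided the weighting matrix balances variance against worst-case bias. Specification tests and moment selection add little.

That weighting matrix depends on the target. A researcher who reports several counterfactuals therefore uses a different estimate of $\theta_0$ for each. The theory does not say how to estimate the model itself, or a vector such as a matrix of elasticities. The gap can be large. There are models in which every weighting matrix loses a factor of order $\sqrt{d_\theta}$ for some target, where $d_\theta$ is the number of parameters, while a nonlinear estimator is within a constant of the optimum for all targets. In other models no estimator is nearly optimal for all targets.

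Our main result describes the attainable tradeoffs in every such model. It involves the following two-step estimator. First, find the $\hat c\in\mathcal C$ that makes a specification statistic $J$ as small as possible once $\hat c$ is subtracted from the moments. Second, apply GMM to the recentered moments. The risk of this estimator is at most the GMM standard deviation plus a multiple of the worst-case GMM bias *over the violations that $J$ fails to detect*.

Theorem 3.1 proves the converse. For any estimator whatsoever, there is one weighting matrix and one statistic $J$ that do as well for every target and every seminorm loss, up to a factor logarithmic in $d_\theta$. The bias–variance tradeoff of AK thus extends to the whole parameter vector once the bias is restricted to undetectable misspecification. Corollary 3.2 turns this into a criterion for the existence of a single nearly efficient estimator.

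Theorem 3.3 treats one vector target under an arbitrary norm. It replaces the Euclidean norm in the modulus of continuity of Donoho (1994) by an optimally chosen seminorm. The resulting modulus determines the minimax risk. It also bounds the diameter of every valid confidence set when the model happens to be correctly specified. This extends AK's impossibility of adaptation to vectors of any dimension.

We state the lower bounds in AK's linear limiting model, with $\mathcal C$ compact, convex and centrosymmetric. Most of them require a procedure's guarantees to survive a small departure from normal errors, and their constants depend on its size. This is a robustness requirement, not a consequence of the usual asymptotics. It can be dropped from the minimax bound at a logarithmic cost. We show by example that it cannot be dropped from the other two bounds. The constants are not optimized, and we do not give a fast algorithm for finding the best $J$.

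The paper draws on several literatures. The approximately linear model is due to Sacks and Ylvisaker (1978). The scalar theory is in Donoho (1994), Armstrong and Kolesár (2018) and AK; see also Andrews, Gentzkow and Shapiro (2017) and Bonhomme and Weidner (2022). Recent work derives estimators from a prior on the violations (Chernozhukov et al., 2025), from their exchangeability (Kline, 2026), or from a divergence penalty (Andrews, Li and Shang, 2026). We keep the worst case over a general set.

For vector targets, Juditsky and Nemirovski (2018, 2020) prove near-optimality of linear and polyhedral estimators when the parameter set and the dual ball of the loss are spectratopes, a class that includes intersections of ellipsoids. Our upper bounds use the same optimal recovery argument as their polyhedral estimator. Neykov (2023) treats general bounded convex sets under Euclidean loss with direct observations. Our lower bounds allow any design and any norm, with no further structure on $\mathcal C$. Bickel and Ritov (2003) asked when one estimate can be plugged into many functionals, and gave positive and negative answers in nonparametric models.

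Two ideas in the proofs come from convex geometry. Splitting a Gaussian measure into strongly log-concave pieces with prescribed means is a device of Hua, Song and Tudose (2026), related to Strassen (1965). Extracting the linear part of a function through Bernstein's inequality is the argument behind Pisier's bound on the $K$-convexity constant (Pisier, 1989, Theorem 2.5). We prove the versions we need.

Section 2 defines the estimators, Section 3 states the efficiency bounds, and Section 4 works through examples. The Appendix contains the proofs of the bounds.

## 2 Recentered GMM estimators

### 2.1 Setup

We observe
$$Y=-\Gamma\theta+c+\varepsilon,\qquad \theta\in\mathbb R^{d_\theta},\quad c\in\mathcal C\subset\mathbb R^{d_g}.\tag{1}$$
The matrix $\Gamma$ has full column rank, and $\mathcal C=-\mathcal C$ is compact and convex. Let $G\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. The objects $\Gamma$, $\Sigma$ and $\mathcal C$ are known. AK's limiting experiment is the case $\varepsilon=G$.

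For $\eta\in[0,1/2]$, let $\mathcal E_\eta$ be the set of mean-zero distributions with a density $e^{-V}$, where $V$ is twice differentiable and
$$\Sigma^{-1}\preceq\nabla^2V\preceq(1-\eta^2)^{-1}\Sigma^{-1}.$$
Thus $\mathcal E_0$ contains only the normal distribution. With $\eta=0.1$, the curvature of the log density may differ from the normal one by about one percent. By Hargé (2004), any mean-zero $\varepsilon$ with $\nabla^2V\succeq\Sigma^{-1}$ satisfies
$$Ef(\varepsilon)\le Ef(G)\quad\text{for all convex } f.\tag{2}$$

A *loss* is a seminorm $N$ on $\mathbb R^{d_\theta}$. A scalar target $H\theta$ corresponds to $N(x)=|Hx|$, in which case we write $H$ in place of $N$. A vector target corresponds to $N(x)=\|Hx\|$ for a matrix $H$ and any norm. The risk of an estimator $\delta$ is
$$\rho_\eta(\delta,N)=\sup\,\big(E\,N(\delta(Y)-\theta)^2\big)^{1/2},$$
where the supremum is over $\theta$, over $c\in\mathcal C$, and over error distributions in $\mathcal E_\eta$.

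The benchmark for a scalar target is the root mean squared error of the best GMM estimator tailored to it:
$$R(H)=\min_{k:\,H=-k'\Gamma}\Big(k'\Sigma k+\sup_{c\in\mathcal C}(k'c)^2\Big)^{1/2}.$$

### 2.2 The estimator

A *sensitivity* is a $d_\theta\times d_g$ matrix $S$ with $S\Gamma=-I$. Every GMM estimator in (1) has the form $SY$. Conversely, $SY$ is the GMM estimator with the positive definite weighting matrix $S'S+(I+\Gamma S)'(I+\Gamma S)$.

Call a seminorm $\nu$ on $\mathbb R^{d_g}$ *normalized* if $E\nu(G)^2\le1$. A *specification statistic* is a normalized seminorm $J$ that vanishes on the range of $\Gamma$, so that $J(Y)$ does not depend on $\theta$. One example is the square root of the ratio of Hansen's statistic to its degrees of freedom. Another is a suitably scaled maximum of overidentification $t$-statistics.

The *recentered GMM estimator* is
$$\hat\theta_{S,J}=S(Y-\hat c),\qquad \hat c=\operatorname*{argmin}_{c\in\mathcal C}J(Y-c).\tag{3}$$
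Here and below we take the minimizer closest to the origin, so that $J=0$ gives ordinary GMM. Define
$$\operatorname{sd}(S,N)=\big(E\,N(SG)^2\big)^{1/2},\qquad \operatorname{bias}_J(S,N)=\sup\{N(Sc):c\in\mathcal C,\ J(c)\le1\}.$$

**Proposition 2.1.** *For every $\eta\in[0,1/2]$ and every loss $N$,*
$$\rho_\eta(\hat\theta_{S,J},N)\le\operatorname{sd}(S,N)+2\sqrt2\,\operatorname{bias}_J(S,N).$$

*Proof.* We have $\hat\theta_{S,J}-\theta=S\varepsilon+S(c-\hat c)$. Since $J(Y-\hat c)\le J(Y-c)=J(\varepsilon)$, the triangle inequality gives $J(c-\hat c)\le2J(\varepsilon)$. Also $(c-\hat c)/2\in\mathcal C$. Hence
$$N(\hat\theta_{S,J}-\theta-S\varepsilon)\le2\max\{1,J(\varepsilon)\}\operatorname{bias}_J(S,N).\tag{4}$$
By (2), $EN(S\varepsilon)^2\le\operatorname{sd}(S,N)^2$ and $E\max\{1,J(\varepsilon)\}^2\le2$. ∎

### 2.3 Implementation in nonlinear models

Let $\hat g$ denote the sample moments, and let $\tilde\theta$ be a $\sqrt n$-consistent initial estimator. As in AK, suppose that $\varepsilon_n=\sqrt n(\hat g(\theta_0)-g(\theta_0))$ converges in distribution to $G$, and that $\hat g(\tilde\theta)-\hat g(\theta_0)=\Gamma(\tilde\theta-\theta_0)+o_P(n^{-1/2})$. Suppose that $\hat S$ is consistent for $S$, and that the seminorm $\hat J$ is consistent for $J$ uniformly on bounded sets. The estimator is computed in two steps:

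1. Choose $\hat c\in\mathcal C$ to minimize $\hat J(\sqrt n\,\hat g(\tilde\theta)-c)$. This is a convex program.
2. Report $\hat\theta=\tilde\theta+\hat S(\hat g(\tilde\theta)-\hat c/\sqrt n)$, and estimate every target by $h(\hat\theta)$.

Because $S\Gamma=-I$, we have $\sqrt n(\hat\theta-\theta_0)=S\varepsilon_n+S(c-\hat c)+o_P(1)$. Because $J$ vanishes on the range of $\Gamma$, we have $J(c-\hat c)\le2J(\varepsilon_n)+o_P(1)$. So (4) holds for $\sqrt n(\hat\theta-\theta_0)$ and $\varepsilon_n$ up to an $o_P(1)$ term. The delta method carries it over to each smooth $h$.

## 3 Efficiency bounds and near optimality

Throughout, $L=\log_2(2d_\theta)$.

### 3.1 All targets at once

**Theorem 3.1.** *Let $\eta\in(0,1/2]$, and let $\delta$ be any estimator in model (1) whose risk $\rho_\eta$ is finite for each coordinate of $\theta$. There exist a sensitivity $S$ and a specification statistic $J$ such that, for every loss $N$,*
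$$\operatorname{sd}(S,N)\le3L\,\rho_\eta(\delta,N),\qquad \operatorname{bias}_J(S,N)\le\frac{8L}{\eta}\,\rho_\eta(\delta,N).\tag{5}$$
*For scalar targets, $\operatorname{sd}(S,H)\le\rho_\eta(\delta,H)$. Consequently,*
$$\rho_\eta(\hat\theta_{S,J},N)\le\frac{25L}{\eta}\,\rho_\eta(\delta,N)\quad\text{for every loss } N.$$

The pair $(S,J)$ depends on $\delta$ but not on $N$. The competitor $\delta$ may use shrinkage, pretests, moment selection or a prior, and may favor some targets over others. Whatever compromise it strikes, an estimator of the form (3) strikes the same one, up to the stated factor.

We next ask when no compromise is needed. The loss from using a single estimate is
$$\Lambda_\eta=\inf_\delta\,\sup_{H\ne0}\frac{\rho_\eta(\delta,H)}{R(H)}.$$
Call a finitely supported distribution on $\mathcal C$ *undetectable* if a draw $c$ from it satisfies $EJ(c)^2\le1$ for every specification statistic $J$. Let $\|x\|_R=\sup_{H\neq0}|Hx|/R(H)$, and let $\beta(S)$ be the supremum of $E\|Sc\|_R$ over undetectable distributions. Define
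$$\Lambda^*=\min_{S:\,S\Gamma=-I}\Big\{\sup_{H\neq0}\frac{\operatorname{sd}(S,H)}{R(H)}+\beta(S)\Big\}.$$
The objective is convex in $S$ and involves only ordinary GMM estimators.

**Corollary 3.2.** *For $\eta\in(0,1/2]$,*
$$\frac{\eta}{12L}\,\Lambda^*\le\Lambda_\eta\le12\,\Lambda^*.$$

Up to these factors, a single nearly efficient estimator exists if and only if some GMM estimator has small variance for all targets and small bias under undetectable misspecification. Its bias on the rest of $\mathcal C$ does not matter, because recentering removes it.

### 3.2 One vector target

Fix a loss $N\neq0$, and let $d_N\le d_\theta$ be the codimension of its kernel. For a normalized seminorm $\nu$, define
$$\omega_\nu=\sup\{N(\theta):c\in\mathcal C,\ \nu(c-\Gamma\theta)\le1\},\qquad \omega=\inf_\nu\,\omega_\nu .$$

For a scalar target, $\omega$ is the usual modulus: the maximum of $H\theta$ subject to $c\in\mathcal C$ and $(c-\Gamma\theta)'\Sigma^{-1}(c-\Gamma\theta)\le1$. It is at least this large because every normalized $\nu$ satisfies $\nu(y)^2\le y'\Sigma^{-1}y$. The reverse inequality follows from convex duality on taking $\nu(y)=|k'y|/\sqrt{k'\Sigma k}$.

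**Theorem 3.3.** *In model (1), the following hold.*

*(i) Let $\nu$ be normalized, and let $(\hat\theta_\nu,\hat c)$ minimize $\nu(Y+\Gamma\theta-c)$ over $\theta$ and $c\in\mathcal C$. For $\eta\in[0,1/2]$, we have $\rho_\eta(\hat\theta_\nu,N)\le2\sqrt2\,\omega_\nu$. The set $\{\theta:N(\theta-\hat\theta_\nu)\le2\omega_\nu/\sqrt\alpha\}$ has coverage at least $1-\alpha$ for all $\theta$, all $c\in\mathcal C$ and all errors in $\mathcal E_\eta$.*

*(ii) Let $\eta\in(0,1/2]$. Every estimator satisfies $\rho_\eta(\delta,N)\ge\eta\omega/8$. Consider any confidence set with the coverage property in (i). When $c=0$ and the errors are exactly normal, its $N$-diameter is at least $\eta\omega/4$ with probability at least $1-2\alpha$, at every value of $\theta$.*

*(iii) Under exact normality, every estimator satisfies*
$$\rho_0(\delta,N)\ge\frac{\omega}{16(7+\log_2d_N)}.$$

Parts (i) and (iii) determine the minimax risk in AK's limiting experiment, for any norm, up to a factor logarithmic in the dimension of the target. The estimator that attains it is a minimum distance estimator whose criterion need not be quadratic.

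Part (ii) says that a ball of fixed radius is within a factor depending only on $\alpha$ and $\eta$ of the smallest expected diameter. The competing set may be designed for the true $\theta$ and for correct specification. In particular, learning the size of $\mathcal C$ from the data cannot gain more than this factor.

### 3.3 Discussion

**Remark 3.1 (Form of the statistic).** One can always take $J$ proportional to $\sup_{j\ge1}|t_j(Y)|/\sqrt{\log(j+1)}$, where the $t_j$ are overidentification $t$-statistics. Normalize $\Sigma=I$. Talagrand (1987) shows that every normalized seminorm is at most a universal constant times $\sup_j|u_j'y|/\sqrt{\log(j+1)}$, for some unit vectors $u_j$. Apply this on the orthogonal complement of the range of $\Gamma$. The supremum has a universally bounded second moment by a union bound, so the substitution multiplies $\operatorname{bias}_J$ by at most a universal constant.

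**Remark 3.2 (Role of $\eta$).** The upper bounds use only (2). The lower bounds with $\eta>0$ rest on Lemma A.1: if no normalized seminorm detects a set of alternatives, then the normal distribution is *exactly* a mixture of nearly normal distributions centered at scaled versions of those alternatives.

The confidence set bound fails at $\eta=0$, for the reason found by Li (1989). Let $Y\sim\mathcal N(\theta,I_d)$, with $\mathcal C=\{0\}$ and Euclidean loss. Then $\omega\ge\sqrt d$, since $\nu(y)\ge|y|/\omega_\nu$. Yet the set $\{\theta:|\theta|^2\le|Y|^2-d+\sqrt{(2d+4|\theta|^2)/\alpha}\}$ is valid by Chebyshev's inequality, and has diameter $O_P(d^{1/4})$ at $\theta=0$. Baraud (2004) shows that this gain requires precise knowledge of the variance. Section 4.3 shows that (5) also has no counterpart at $\eta=0$.

## 4 Examples

### 4.1 $\ell_2$ bounds

Let $\mathcal C=\{Bu:|u|\le M\}$. Then $R(H)^2$ is the minimum of $k'(\Sigma+M^2BB')k$ subject to $H=-k'\Gamma$. By the Gauss–Markov theorem, the weighting matrix $(\Sigma+M^2BB')^{-1}$ attains it for all $H$, as in AK. No recentering is needed.

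### 4.2 $\ell_\infty$ bounds

*Recentering can remove a loss of order $\sqrt{d_\theta}$.* We use a classical subspace with a large projection constant (Sobczyk, 1941). Let $d_g\geq2$ be a power of two, and let $U$ be the Sylvester–Hadamard matrix divided by $\sqrt{d_g}$. It is symmetric and orthogonal, with trace zero. Let the columns of $\Gamma$ be an orthonormal basis of its $+1$ eigenspace, so that $d_\theta=d_g/2$. Take $\Sigma=I$ and $\mathcal C=[-M,M]^{d_g}$ with $M\ge\sqrt{d_\theta}$.

For any sensitivity, $\Pi=-\Gamma S$ is a projection onto this eigenspace, so $\operatorname{tr}(U\Pi)=d_g/2$. Some row $i$ of $\Pi$ therefore has $\ell_1$ norm at least $\sqrt{d_g}/2$. For $H=-e_i'\Gamma$, the worst-case GMM bias is at least $M\sqrt{d_g}/2$, while $R(H)\le2M$. Every GMM estimator thus loses a factor of at least $\sqrt{d_g}/4$.

Now take $S=-\Gamma'$ and Hansen's statistic $J(y)=|(I-\Gamma\Gamma')y|/\sqrt{d_\theta}$. If $c\in\mathcal C$ and $J(c)\le1$, then $\Gamma\Gamma'c\in2\mathcal C$. For $H=-k'\Gamma$, this gives $\operatorname{bias}_J(S,H)\le2\sup_{c\in\mathcal C}|k'c|$. Also $\operatorname{sd}(S,H)\le|k|$. By Proposition 2.1, the recentered estimator has risk at most $6R(H)$ for every $H$.

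*Sometimes no estimator is nearly efficient, even under exact normality.* Let $\theta\in\mathbb R^d$ and $\tau=d^{-1/4}$. Observe $Y_1=\theta+c+\tau\varepsilon_1$ and $Y_2=\theta+\varepsilon_2$, with $\|c\|_\infty\le\tau$ and independent standard normal errors. Then $R(e_j')\le\sqrt2\tau$, and $R(x')\le\sqrt d$ for every sign vector $x$.

Suppose $\rho_0(\delta,H)\le\Lambda R(H)$ for all $H$. Draw $x$ uniformly and set $\theta=-c=\tau x$. Then $Ex'\delta\ge\tau d-\Lambda\sqrt d$ and $(E\delta_j^2)^{1/2}\le(1+\sqrt2\Lambda)\tau$. Since $E[x_j\mid Y]=\tanh(\tau Y_{2j})$ has $L^2$ norm at most $\sqrt2\tau$, we also have $Ex'\delta\le(\sqrt2+2\Lambda)\sqrt d$. Hence $\Lambda\ge(d^{1/4}-\sqrt2)/3$.

### 4.3 Moment selection

Let $\theta$ be a $p\times p$ matrix. Observe $Y_1=\theta+c_1+\varepsilon_1$ and $Y_2=\theta+c_2+\varepsilon_2$, with $\Sigma=I$ and
$$\sum_i\max_j|c_{1,ij}|\le1,\qquad\sum_j\max_i|c_{2,ij}|\le1.$$
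The targets are the signed sums of one row or one column of $\theta$. Using $Y_2$ for rows and $Y_1$ for columns shows that each has $R(H)\le\sqrt{p+1}$.

Fix $J$ and $S=(S_1,S_2)$, where $S_1+S_2=I$. Let $b$ be the largest value of $\operatorname{bias}_J(S,H)$ over these targets. Let $X$ have independent random signs in one row and zeros elsewhere. By Jensen's inequality, $EJ(X,0)\le\sqrt{\pi/2}$, so
$$E\langle X,S_1X\rangle\le b\,E\max\{1,J(X,0)\}\le3b.$$
Summing over rows gives $\operatorname{tr}S_1\le3pb$. The same argument for columns gives $\operatorname{tr}S_2\le3pb$. Hence $b\ge p/6$. By Theorem 3.1, every estimator with finite risk has $\rho_\eta(\delta,H)\ge\eta p/(48L)$ for one of these targets.

Under exact normality, moment selection does better. Let $Z=Y_2-Y_1$, with rows $Z_i$ and row means $\mu_i=EZ_i$. Estimate row $i$ of $\theta$ from $Y_2$ if $|Z_i|^2>2p+p^{3/5}$, and from $Y_1$ otherwise. For large $p$, noncentral $\chi^2$ tail bounds show that
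$$\big||Z_i|^2-2p-|\mu_i|^2\big|\le p^{3/5}/2\quad\text{for all } i,$$
outside an event of probability at most $\exp(-p^{1/6})$. That event contributes negligibly to the risk. Off it, we use the fact that $|\mu_i|$ is within one of the Euclidean norm of row $i$ of $c_1$:

- A row of $c_1$ that is not flagged has norm $O(p^{3/10})$. So each signed row sum has risk $O(p^{4/5})$.
- A flagged row of $c_1$ has an entry of order at least $p^{-1/5}$. So only $O(p^{1/5})$ rows are flagged, and each signed column sum has risk $O(\sqrt p)$.

Thus $\rho_0(\delta,H)=O(p^{4/5})$ for all these targets, while $b\ge p/6$ for every $(S,J)$. No bound like (5), with a factor polylogarithmic in $d_\theta$, holds at $\eta=0$. The polynomial gain from moment selection in this example disappears under any fixed tolerance for non-normality.

## Appendix: Proofs

By a linear change of variables we take $\Sigma=I$. We write $\gamma$ for a standard normal vector in $\mathbb R^{d_g}$, independent of everything else, and $\phi$ for its density.

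### A.1 Least favorable mixtures

**Lemma A.1.** *Let $F$ be a seminorm on pairs $(\theta,c)$, and let $A>0$. At least one of the following holds.*

*(a) There is a normalized $\nu$ such that $F(\theta,c)\le4A$ whenever $c\in\mathcal C$ and $\nu(c-\Gamma\theta)\le1$.*

*(b) There are a finitely valued random pair $(\theta,c)$, with $c\in\mathcal C$ and $F(\theta,c)\ge A$, and a vector $y\sim\mathcal N(0,I)$ with $E[y\mid\theta,c]=c-\Gamma\theta$, that have the following property. For $|t|\le\eta\le1/2$, the standard normal vector $y_t=ty+\sqrt{1-t^2}\,\gamma$ follows model (1) conditionally on $(\theta,c)$, with parameters $(t\theta,tc)$ and an error distribution in $\mathcal E_\eta$.*

*Proof.* Let $B=\{c-\Gamma\theta:c\in\mathcal C,\ F(\theta,c)\ge A\}$, a symmetric set.

Suppose some normalized $\nu$ is at least $1/4$ on $B$. Let $c\in\mathcal C$ and $\nu(c-\Gamma\theta)\le1$. For $0<s<1/4$, the point $s(c-\Gamma\theta)$ is not in $B$, so $sF(\theta,c)<A$. This gives (a).

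Normalized seminorms are 1-Lipschitz, so they form a compact set under locally uniform convergence. If (a) fails, there is therefore a nonempty finite symmetric set $\{m_1,\dots,m_r\}\subset B$ on which no normalized seminorm is everywhere at least $1/4$. For $b=(b_1,\dots,b_r)$ with $b_i\in\mathbb R^{d_g}$, define
$$\Phi(b)=E\log\sum_i\exp\{b_i'(\gamma-m_i)\},\qquad\psi_b(y)=\max_i\,b_i'(y-m_i).$$
The function $\Phi$ is finite, convex and differentiable. It differs from $E\psi_b(\gamma)$ by at most $\log r$. Its directions of recession are therefore those $b$ with $E\psi_b(\gamma)\le0$.

We show that $\Phi$ is constant along each such direction. Put $\psi(y)=(\psi_b(y)+\psi_b(-y))/2$. This function is even and convex, satisfies $\psi(m_i)\ge0$ for all $i$, and has $E\psi(\gamma)\le0$.

Suppose first that $\psi(0)<0$. Then $f=1+\psi/|\psi(0)|$ is even, convex and nonnegative, with $f(0)=0$, $Ef(\gamma)\le1$ and $f(m_i)\ge1$. Let $\nu_0$ be the gauge of $\{f\le1\}$. Convexity gives $\nu_0(m_i)\ge1$ and $\nu_0\le\max\{1,f\}$, so $E\nu_0(\gamma)\le2$. By Jensen's inequality, the Lipschitz constant of $\nu_0$ is at most $\sqrt{\pi/2}\,E\nu_0(\gamma)$. The Gaussian Poincaré inequality then gives $E\nu_0(\gamma)^2\le4(1+\pi/2)<16$. So $\nu_0/4$ is normalized and at least $1/4$ at every $m_i$, a contradiction.

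Hence $\psi\ge\psi(0)\ge0$, and so $\psi\equiv0$. Then $\psi_b$ is convex and odd, hence linear, say $\psi_b(y)=v'y$. This forces $b_i=v$ for all $i$, and $\max_i(-v'm_i)=0$. By symmetry, $v'm_i=0$ for all $i$. Moving along $b$ therefore changes $\Phi$ by a multiple of $Ev'\gamma=0$.

A finite convex function that is constant along all its directions of recession attains its minimum (Rockafellar, 1970, Theorem 27.1(b)). At a minimizer $b$, set
$$\pi_i(y)=\frac{\exp\{b_i'(y-m_i)\}}{\sum_j\exp\{b_j'(y-m_j)\}}.$$
The first-order conditions are $E[\pi_i(\gamma)(\gamma-m_i)]=0$. Draw $y\sim\mathcal N(0,I)$, and then draw $i$ with probability $\pi_i(y)$. Then $E[y\mid i]=m_i$. For each $i$, fix a pair $(\theta,c)$ that represents $m_i$ in the definition of $B$.

Given $i$, the vector $y_t$ has mean $tm_i$ and a density proportional to
$$z\mapsto\phi(z)\,E\pi_i\big(tz+\sqrt{1-t^2}\,\gamma\big).$$
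Since $\pi_i$ is log-concave, so is the second factor, by Prékopa's theorem. The Hessian of minus the log density is therefore at least $I$. The conditional distribution is also a convolution with $\mathcal N(0,(1-t^2)I)$, so this Hessian is at most $(1-t^2)^{-1}I$. Finally, $tc\in\mathcal C$. This proves (b). ∎

When $F$ depends only on $c$, we use alternative (a) in the following form. The seminorm $J(y)=\min_\theta\nu(y-\Gamma\theta)$ is a specification statistic, and
$$F(c)\le4A\quad\text{whenever } c\in\mathcal C\text{ and }J(c)\le1.\tag{6}$$

### A.2 Proof of Theorem 3.1

Write $\rho(N)=\rho_\eta(\delta,N)$. The map $H\mapsto\rho(H)$ is a norm. Let $\|x\|_\rho=\sup_{H\ne0}|Hx|/\rho(H)$ be its dual. A loss $N$ is the maximum of the linear functionals it dominates, and each of these has $\rho(H)\le\rho(N)$. Hence
$$N(x)\le\rho(N)\,\|x\|_\rho.\tag{7}$$
By Auerbach's lemma, there are $H_1,\dots,H_{d_\theta}$ with $\rho(H_j)=1$ and $\|x\|_\rho\le\sum_j|H_jx|$ for all $x$.

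*Step 1: the sensitivity.* Let $\vartheta\sim\mathcal N(0,TI_{d_\theta})$, and define
$$\delta_T(y)=E[\delta(y-\Gamma\vartheta)-\vartheta],\qquad S_T=E[\delta_T(\gamma)\gamma'].$$
By Jensen's inequality, $\rho_\eta(\delta_T,N)\le\rho(N)$ for all $N$. By Bessel's inequality, $|HS_T|\le\rho(H)$.

The bias $a(\theta)=E\delta(\gamma-\Gamma\theta)-\theta$ is bounded. The corresponding bias of $\delta_T$ is $Ea(\theta+\vartheta)$. Differentiating it at $\theta=0$ in two ways gives
$$-S_T\Gamma-I=E[a(\vartheta)\vartheta']/T,$$
which tends to zero as $T\to\infty$. Along a subsequence, $S_T$ therefore converges to a sensitivity $S$, and $\operatorname{sd}(S,H)\le\rho(H)$.

*Step 2: a polynomial approximation.* Expand $\delta_T=\sum_{k\ge0}f_k$ into Hermite components, so that $f_1(y)=S_Ty$. Mehler's formula gives
$$E\delta_T\big(ty+\sqrt{1-t^2}\,\gamma\big)=\sum_{k\ge0}t^kf_k(y)=Q_t(y)+r_t(y),$$
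where $Q_t$ collects the terms with $k\le\lfloor L\rfloor$. For $|t|\le1/2$, orthogonality shows that $H_jr_t(\gamma)$ has $L^2$ norm at most $2^{-\lfloor L\rfloor-1}\le1/(2d_\theta)$. Therefore
$$\big(E\|r_t(\gamma)\|_\rho^2\big)^{1/2}\le1/2.\tag{8}$$

We use Bernstein's inequality in the following form. If a polynomial of degree at most $L$ is bounded by $M$ on $[-s,s]$, its derivative at zero is bounded by $LM/s$. By the Hahn–Banach theorem, the same holds for polynomials with values in a seminormed space.

*Step 3: the standard deviation.* Equip functions of $\gamma$ with the seminorm $(EN(\cdot)^2)^{1/2}$. Jensen's inequality bounds $Q_t+r_t$ by $\rho(N)$. By (7) and (8), $Q_t$ is then bounded by $3\rho(N)/2$ for $|t|\le1/2$. Its derivative at $t=0$ is $S_T\gamma$. Bernstein's inequality gives $(EN(S_T\gamma)^2)^{1/2}\le3L\rho(N)$, and the first bound in (5) follows in the limit.

*Step 4: the bias.* Apply Lemma A.1 with $F(\theta,c)=\|Sc\|_\rho$ and $A=2L/\eta$. Suppose that (b) holds. Choose $H$ as a function of $c$, with $\rho(H)=1$ and $HSc\ge A$.

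Conditionally on $(\theta,c)$, the vector $y_t$ comes from model (1) with parameter $t\theta$, and $H$ is fixed. The risk bound for $\delta_T$ therefore gives
$$\big|E\,H(\delta_T(y_t)-t\theta)\big|\le1\quad\text{for }|t|\le\eta.$$
Since $\gamma$ is independent of $(y,\theta,c)$, the expectation equals $E\,H(Q_t(y)+r_t(y)-t\theta)$. Since $y$ is standard normal, (8) gives $|E\,Hr_t(y)|\le1/2$. So the polynomial $t\mapsto E\,H(Q_t(y)-t\theta)$ is bounded by $3/2$ on $[-\eta,\eta]$. Bernstein's inequality and $E[y\mid\theta,c]=c-\Gamma\theta$ yield
$$E\,H\big(S_T(c-\Gamma\theta)-\theta\big)\le\frac{3L}{2\eta}.$$
The distribution of $(H,\theta,c)$ is finitely supported and does not depend on $T$. Passing to the limit and using $S\Gamma=-I$, we obtain $A\le E\,HSc\le3L/(2\eta)$, a contradiction.

Hence (a) holds. By (6) and (7), $\operatorname{bias}_J(S,N)\le4A\rho(N)$ for all $N$, which is the second bound in (5). The last claim follows from Proposition 2.1, since $3+16\sqrt2/\eta\le25/\eta$. ∎

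### A.3 Proof of Corollary 3.2

For the upper bound, fix $S$ and $A>\beta(S)$. Apply Lemma A.1 with $F=\|Sc\|_R$. Under (b), every specification statistic would satisfy
$$EJ(c)^2=EJ(E[y\mid\theta,c])^2\le EJ(y)^2\le1.$$
The distribution of $c$ would then be undetectable, with $E\|Sc\|_R\ge A>\beta(S)$, which is impossible. So (6) gives a $J$ with $\operatorname{bias}_J(S,H)\le4AR(H)$ for all $H$. Proposition 2.1 now gives $\Lambda_\eta\le12\Lambda^*$, since $8\sqrt2<12$.

For the lower bound, suppose $\rho_\eta(\delta,H)\le\Lambda R(H)$ for all $H$, and take $(S,J)$ from Theorem 3.1. Then $\operatorname{sd}(S,H)\le\Lambda R(H)$. Every $c\in\mathcal C$ satisfies
$$\|Sc\|_R\le(8L\Lambda/\eta)\max\{1,J(c)\},$$
so $\beta(S)\le8\sqrt2L\Lambda/\eta$. Hence $\Lambda^*\le(1+8\sqrt2L/\eta)\Lambda\le12L\Lambda/\eta$. ∎

### A.4 Proof of Theorem 3.3

*Part (i).* The minimized criterion is at most $\nu(\varepsilon)$, so $\nu\big((\hat c-c)-\Gamma(\hat\theta_\nu-\theta)\big)\le2\nu(\varepsilon)$. Since $(\hat c-c)/2\in\mathcal C$, it follows that
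$$N(\hat\theta_\nu-\theta)\le2\max\{1,\nu(\varepsilon)\}\,\omega_\nu.$$
By (2), $E\nu(\varepsilon)^2\le1$. This gives the risk bound, and Markov's inequality gives the coverage.

*Part (ii).* Fix $0<w<\omega$, and apply Lemma A.1 with $F=N(\theta)$ and $A=w/4$. Alternative (a) would give $\omega_\nu\le w$, so (b) holds.

The vector $y_\eta$ now has two descriptions. Unconditionally, it follows model (1) with zero parameters and normal errors. Conditionally on $(\theta,c)$, it follows model (1) with parameter $\eta\theta$, where $N(\eta\theta)\ge\eta w/4$. For any estimator,
$$\eta w/4\le EN(\delta(y_\eta))+EN(\delta(y_\eta)-\eta\theta)\le2\rho_\eta(\delta,N).$$
Likewise, a valid confidence set evaluated at $y_\eta$ contains both $0$ and $\eta\theta$ with probability at least $1-2\alpha$. Let $w\uparrow\omega$. To obtain the bound at another value $\theta^*$, replace $y_\eta$ by $y_\eta-\Gamma\theta^*$.

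*Part (iii).* Take the pair $(\theta,c)$ and the vector $y$ from part (ii), and write $\rho=\rho_0(\delta,N)$. We shrink this prior toward zero by repeatedly taking posterior means, and show that each step moves the target by at most $2\rho$.

By a volume argument, there is a set of at most $5^{d_N}$ linear functionals, each dominated by $N$, whose maximum is at least $N/2$. Let $H$ be a member that attains this maximum at $\theta$. Define
$$(\theta_0,c_0)=\tfrac12E[(\theta,c)\mid H].$$
Then $N(\theta_0)\ge H\theta_0\ge w/16$. With independent standard normal vectors $\gamma_k$, define recursively
$$m_k=c_k-\Gamma\theta_k,\qquad Z_k=m_k+\gamma_k,\qquad(\theta_{k+1},c_{k+1})=E[(\theta_k,c_k)\mid Z_k].$$
Each $c_k$ lies in $\mathcal C$ by convexity. So $EN(\theta_k-\delta(Z_k))\le\rho$, and Jensen's inequality gives $EN(\theta_{k+1}-\delta(Z_k))\le\rho$. Therefore
$$EN(\theta_k-\theta_{k+1})\le2\rho.\tag{9}$$

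Since $m_0=E[y\mid H]/2$, Jensen's inequality gives $Ee^{v'm_k}\le e^{|v|^2/8}$ for all $k$ and $v$. For any random element $Z$, apply the Donsker–Varadhan inequality to the conditional distribution of $m_k$ given $Z$, with $v=4E[m_k\mid Z]$. This yields the standard bound
$$E\big|E[m_k\mid Z]\big|^2\le\tfrac12I(m_k;Z),$$
where $I$ is mutual information (compare Russo and Zou, 2016). We use it twice:

- With $k=0$ and $Z=H$, it gives $E|m_0|^2\le\frac12d_N\log5\le d_N$.
- With $Z=Z_k$, the Gaussian channel bound $I(m_k;Z_k)\le E|m_k|^2/2$ gives $E|m_{k+1}|^2\le E|m_k|^2/4$.

Hence $E|m_K|^2\le1$ for $K=\lceil\log_4d_N\rceil$.

Finally, consider a fixed pair $(\theta,c)$ with $c\in\mathcal C$ and $|c-\Gamma\theta|\le1$. The normal densities of $Y$ under $\pm(\theta,c)$ have overlap at least $2P(\mathcal N(0,1)>1)>0.3$, so $\rho\ge0.3\,N(\theta)$. By scaling, every pair with $c\in\mathcal C$ satisfies $N(\theta)\le(\rho/0.3)\max\{1,|c-\Gamma\theta|\}$. It follows that $EN(\theta_K)\le\sqrt2\rho/0.3\le5\rho$. Combining this with (9),
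$$w/16\le EN(\theta_0)\le(2K+5)\rho\le(7+\log_2d_N)\rho.$$
Let $w\uparrow\omega$. ∎
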